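# An Area Law for Decentralized Control of Instantaneously Coupled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized reinforcement learning on networks usually require that influence travel a bounded number of hops per step. Power grids violate this requirement, because each transition solves a network-wide system of equations. We prove that such systems can still be controlled by small regions that do not communicate during execution. We assume a finite horizon, dynamics and rewards that are Lipschitz in the state, independent Gaussian noise and a known initial distribution. Deterministic Markov regional policies then lose $\tilde O(\sqrt b)$ per agent and step against the centralized optimum, where $b$ is the number of boundary variables per agent. The conditioning of the network equations enters only through a logarithm, and neither spatial decay nor convexity is needed. On bounded-degree planar networks, regions of $K$ agents lose $\tilde O(K^{-1/4})$. In the worst case, no communication topology in which each action depends on $K$ current states improves this exponent. When the network equations and rewards are known and the local dynamics are linear in known features, such policies can be learned in a number of episodes independent of the network size. Planning uses a coordinator between episodes and is not claimed to be computationally efficient.

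## Introduction

A controller for a large network is scalable if the information used by each agent, and the experience needed for training, stay bounded as the network grows. Ma et al. [1] pursue both goals with local models and local policies, and report strong results on traffic, epidemic and power systems. Their analysis covers $\xi$-dependent systems, whose transition kernel is within total variation distance $\xi$ of a product of local kernels. It bounds the difference between model and true returns, but makes no comparison with the best centralized controller. They also propose studying the optimal topology through information entropy.

Power systems expose a structural obstacle to this analysis. The voltage control benchmark [2] used in [1] solves the power flow equations at every step, so one action can affect every bus at once. For such systems $\xi$ need not be small even when neighborhoods cover a constant fraction of the network (Remark 1). Indeed, the value reported for the real power network in [1] is at least $0.8$. The equations are local, but their solution is not.

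Existing theory does not cover this situation. One line of work starts from finite-range transitions and uses the decay of value functions with distance [3]. It includes near-optimality under entropy regularization and weak interactions [4], average rewards [5] and continuous spaces [6]. Decay also underlies the results for linear-quadratic control [7, 8]. Partitioning into small groups works for finite-range team problems [9, 10], where only agents near a boundary are affected. Approximate factorization [11] treats the remaining dependence as a bias. A second line allows long-range interactions that are individually weak. Jackson and Lacker [12] and Devey [13] bound the loss of distributed controls when agents interact through their costs. The method of [12] needs convexity or a smallness condition, and leaves coupled dynamics open. Nonconvex results are available for symmetric mean-field systems [14]. A flow network can be strongly coupled, long-range, heterogeneous and nonconvex at the same time.

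Here we show that it suffices for few variables to cross the boundaries between regions, however far their influence reaches. We work with finite-horizon systems that are Lipschitz in the state, have independent Gaussian noise and start from a known distribution. Firstly, we prove that if regional models can reproduce a transition from a shared message of $B$ nats, then regional controllers need no message during execution. With $n$ agents, their loss per agent is of order $\sqrt{B/n}$ plus the model tolerance. Secondly, we deduce an area law for networks governed by local equations with a finite condition number. Thirdly, we learn these controllers with a sample size independent of $n$, when only linearly parametrized local dynamics are unknown. Finally, we prove that on grids the rate is worst-case optimal over all communication topologies, up to a square root of a logarithm. To our knowledge, this is the first size-independent near-optimality guarantee for nonconvex control under strong instantaneous coupling.

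Several ingredients have a history. Fixing predicted interface variables is the interaction prediction principle of hierarchical control [15]. Our regional models form a nondeterministic protocol in the sense of communication complexity [16]. Covering a low-complexity interaction and then applying concentration is the strategy of nonlinear large deviations [17, 18]. Selk and Yüksel [19] use risk-sensitive control of decoupled models to obtain robustness to coupling. Our regional problems are instead risk-seeking, which pays for the choice of a schedule. Acting on a nearby surrogate state goes back to [20, 21], and the learning step uses standard optimism [22, 23].

## Scheduled Regional Policy Optimization

The method has three components: (1) regional models that share a schedule, (2) a planning problem for each region, and (3) a rule for acting when the real state departs from the plan. The formal assumptions are given in Methods.

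The system evolves as $s_{t+1}=F(s_t,a_t)+w_{t+1}$ for $T$ steps, with noise level $\sigma$, and $F$ is $L$-Lipschitz in the state. A partition $\mathcal P$ divides the $n$ agents into regions $C$. For every vector, including a regional subvector, $\|v\|=|v|/\sqrt n$, where $|v|$ is the Euclidean norm. Given a tolerance $\delta>0$, put

$$\Lambda_t=\sum_{j=0}^{T-1-t}L^j,\qquad \Lambda=\Lambda_0,\qquad M_t=4\sum_{j=0}^{t}L^j,\qquad \lambda_t=\frac{\Lambda_t}{2\delta M_t},\qquad \beta=\frac{n\delta}{\sigma^2\Lambda}.$$

Here $L^0=1$ and $\Lambda_T=0$.

**Regional models.** A message $u$ from a finite set $\mathcal U$ describes conditions at the boundaries. Given $u$, region $C$ has a set $\mathcal Z_C(u)$ of predictions

$$\omega_C=(\tilde s_C,a_C,\tilde f_C,\tilde r_C,c_C).$$

The entries are a state, an action, a predicted drift, a predicted share of the reward, and a residual $c_C\ge0$ measuring disagreement with $u$. A *schedule* is a deterministic sequence $\mathbf u=(u_0,\dots,u_{T-1})\in\mathcal U^T$.

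**Planning.** Starting from $V_{C,T}=0$, each region computes

$$Q_{C,t}(\omega_C)=\tilde r_C-\frac{\Lambda}{\delta}c_C^2+\frac1\beta\log\mathbb E\,e^{\beta V_{C,t+1}(\tilde f_C+w_C)},\tag{1}$$

$$V_{C,t}(s_C)=\sup_{\omega_C\in\mathcal Z_C(u_t)}\Big[Q_{C,t}(\omega_C)-\frac{\Lambda}{2\delta}\|\tilde s_C-s_C\|^2\Big].\tag{2}$$

The score of the schedule is

$$\Psi(\mathbf u)=\frac1{\beta T}\sum_{C\in\mathcal P}\log\mathbb E\,e^{\beta V_{C,0}(s_{C,0})}.\tag{3}$$

**Execution.** At time $t$, region $C$ observes only $s_C$. It selects a prediction attaining

$$G_{C,t}(s_C)=\sup_{\omega_C\in\mathcal Z_C(u_t)}\big[Q_{C,t}(\omega_C)-\lambda_t\|\tilde s_C-s_C\|^2\big]\tag{4}$$

to within $\delta/(2|\mathcal P|)$, and plays its action. This defines a deterministic Markov regional policy $\pi^{\mathbf u}$.

**Algorithm 1** Scheduled Regional Policy Optimization

1. For each schedule, every region solves (1)–(2) and reports its term in (3).
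2. A coordinator announces a schedule $\mathbf u$ maximizing $\Psi$.
3. The regions execute $\pi^{\mathbf u}$ without communicating.

## Results

**Area law.** Consider an instantaneous networked system (Definitions 1 and 2) that satisfies Assumption 1 and has condition number $\Gamma$. If the partition has at most $b\le1$ boundary variables per agent, Algorithm 1 loses at most

$$7\Lambda\sigma\sqrt{b\,\log\!\Big(e+\frac{8\Gamma}{\sigma\sqrt b}\Big)}$$

per agent and step against the centralized optimum (Theorem 2). When $L<1$, we have $\Lambda\le1/(1-L)$, so the bound is also uniform in the horizon.

**Communication topology.** The table gives the loss for fixed degree, number of variables per edge, $\Lambda$, $\sigma$ and $\Gamma$. The upper bounds use disjoint regions of at most $K$ agents (Corollary 1). The lower bounds are worst-case, and allow each agent to read any $K$ current states and the entire past (Theorem 4).

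| Network | Upper bound | Lower bound |
|---|---|---|
| Trees | $O(K^{-1/2}\sqrt{\log K})$ | $\Omega(K^{-1/2})$, on paths |
| Planar graphs | $O(K^{-1/4}\sqrt{\log K})$ | $\Omega(K^{-1/4})$, on square grids |
| $D$-dimensional grids | $O(K^{-1/(2D)}\sqrt{\log K})$ | $\Omega(K^{-1/(2D)})$ |

**Sample efficiency.** Errors in the learned dynamics enter only through the on-policy mean squared prediction error (Theorem 1). Consider a Kirchhoff network in which only the $d$-dimensional local drifts are unknown, each linear in $q$ known features. For any $\delta\le1$ above the area-law tolerance, $\tilde O(dq^2(1+\sigma^2)/\delta^2)$ episodes give expected average loss at most $17\Lambda\delta$ (Theorem 3). This number does not depend on $n$, even logarithmically.

## Discussion

Spatial decay is not necessary for scalable control. In the systems studied here, the effect of the regions on one another can be described by a message whose entropy is proportional to the boundary size, up to a logarithm. Choosing that message in advance costs little, because a short message reveals little about a large amount of independent noise. This gives one answer to the topology question of [1]. On grids, for a given number of observed states, disjoint regions are nearly optimal in the worst case, and small-world links cannot improve the exponent.

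The results have limits. Common shocks and finite-state transitions are not covered, and $\Lambda$ grows exponentially with $T$ when $L>1$. We give no efficient method for maximizing $\Psi$ on general graphs. The learning theorem takes the network equations as known. The lower bound uses a constructed network, so passive electrical networks may admit better rates.

## Methods

### Networked MDP

The agents are the vertices of a graph $\mathcal G$. Agent $i$ has a state $s_i\in\mathbb R^d$ and an action $a_i$ in a compact metric space, which may be finite. For a known $\bar s$,

$$s_0=\bar s+w_0,\qquad s_{t+1}=F(s_t,a_t)+w_{t+1},\qquad \eta[\pi]=\frac1T\,\mathbb E_\pi\sum_{t=0}^{T-1}r(s_t,a_t).$$

The reward $r$ is measured per agent. Let $\eta^*$ be the supremum of $\eta$ over all centralized, history-dependent, randomized policies.

**Assumption 1.** *The noises $w_{i,t}$ are independent centered Gaussian vectors with known covariances $\Sigma_i\preceq\sigma^2I$, where $\sigma>0$. The maps $F$ and $r$ are continuous, and for all $s,s',a$,*

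$$\|F(s,a)-F(s',a)\|\le L\|s-s'\|,\qquad |r(s,a)-r(s',a)|\le\|s-s'\|.$$

This assumption places no bound on the sensitivity to actions.

### Instantaneous networked systems

We use this name for either of the following two classes, and call $\Gamma$ the condition number. The first class allows arbitrary nonlinear local laws.

**Definition 1.** *The system is a $(k,\Gamma)$ port network if each agent has a set of admissible tuples $(s_i,a_i,f_i,r_i,(p_{i,e})_{e\ni i})$, with ports $p_{i,e}\in[-1,1]^k$ on its edges, such that the following hold.*

*(i) Every $(s,a)$ extends to admissible tuples with $p_{i,e}=p_{j,e}$ on every edge $e=ij$.*

*(ii) Every choice of admissible tuples satisfies*

$$\max\Big\{\|f-F(s,a)\|,\ \Big|\frac1n\sum_i r_i-r(s,a)\Big|\Big\}\le\Gamma\Big(\frac1n\sum_{e=ij}|p_{i,e}-p_{j,e}|^2\Big)^{1/2}.$$

For a large electrical network this $\Gamma$ may grow with $n$, since Laplacian systems can be badly conditioned. The second class does not charge for the conditioning of the linear equations. Each agent has a finite-dimensional source $y_i$ and field $z_i$, such as an injected current and a voltage.

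A matrix $W$ is *realized on $\mathcal G$ with $k$ ports* if there are edge variables $p_e\in\mathbb R^k$ and, for each $i$, homogeneous linear equations in $(y_i,z_i,(p_e)_{e\ni i})$ with two properties. The equations are jointly solvable for every $y$, and every solution has $z=Wy$. The coefficients and the size of $p$ are unrestricted. For example, suppose $A$ and $A'$ have nonzero blocks only on the diagonal and the edges, and $A$ is invertible. Then $A^{-1}A'$ is realized by letting each port copy $(y,z)$ from both endpoints.

**Definition 2.** *The system is a $(k,\Gamma)$ Kirchhoff network if there are a matrix $W$ realized with $k$ ports and satisfying $\|W\|_{\rm op}\le1$, operating sets $Z_i$, and local maps $\varphi_i,f_i,r_i$ of $(s_i,a_i,z_i)$ such that the following hold.*

*(i) For every $(s,a)$ there is $z=z(s,a)\in\prod_iZ_i$ with $z=W\varphi(s,a,z)$ and $\|\varphi(s,a,z)\|\le1$.*

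*(ii) For every $(s,a)$ and every $z\in\prod_iZ_i$,*

$$\max\Big\{\|f(s,a,z)-F(s,a)\|,\ \Big|\frac1n\sum_ir_i(s_i,a_i,z_i)-r(s,a)\Big|\Big\}\le\Gamma\,\|z-W\varphi(s,a,z)\|.$$

This describes a linear network with nonlinear devices, which is the form of the AC power flow equations. The two unit bounds are normalizations: larger bounds on $W$ and $\varphi$ multiply $\Gamma$. Suppose that $F$ and $r$ are obtained by evaluating the local maps at $z(s,a)$, that $f$ and $n^{-1}\sum_i r_i$ are $1$-Lipschitz in $z$, and that $\varphi$ is $L_0$-Lipschitz in $z$ with $L_0<1$. Then (ii) holds with $\Gamma=1/(1-L_0)$.

**Remark 1.** On a path, two ports realize $z_i=n^{-1}\sum_jy_j$: one carries a running sum and the other returns the total. Take $y_i=a_i\in[-1,1]$, $f_i=z_i$ and zero reward, so that $\Gamma=1$ and $L=0$. Compare the two action profiles that vanish on the first half of the path and equal $+1$, or $-1$, on the second half. The next-state laws of the first quarter are at total variation distance $1-o(1)$. A product kernel with neighborhoods of radius at most $n/8$ gives them the same law. Hence the dependency parameter of [1] is at least $1/2-o(1)$.

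### $(\xi,B)$-dependent networked systems

Write $\mathcal Z(u)=\prod_C\mathcal Z_C(u)$. For $\omega\in\mathcal Z(u)$, let $\tilde s,a,\tilde f$ be the concatenated entries, and put $\tilde r=\sum_C\tilde r_C$ and $c=(\sum_Cc_C^2)^{1/2}$.

**Definition 3.** *The system is $(\xi,B)$-dependent for $\mathcal P$ if there are a set $\mathcal U$ with $|\mathcal U|\le e^B$ and nonempty sets $\mathcal Z_C(u)$ with two properties.*

*(Soundness) For all $u$ and all $\omega\in\mathcal Z(u)$, both $\|F(\tilde s,a)-\tilde f\|\le c$ and $|r(\tilde s,a)-\tilde r|\le c$.*

*(Coverage) For every $(s,a)$ there are $u$ and $\omega\in\mathcal Z(u)$ with this state and action and with $c\le\xi$.*

The case $B=0$ is a root-mean-square analogue of $\xi$-dependence in [1]. For $B>0$, the message may depend on the whole state and action.

### Model-based improvement up to the centralized optimum

As in [1, 24], we bound the true return from below by a quantity computed in the model. The additional point is that the maximum of this bound is close to $\eta^*$. The proof is in Supplementary Section 1.

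**Theorem 1.** *Let $(F,r)$ satisfy Assumption 1 and be $(\xi,B)$-dependent. Let $\delta>0$ satisfy $\delta\ge\max\{\xi,\sigma\sqrt{B/n}\}$.*

*(a) We have $\max_{\mathbf u}\Psi(\mathbf u)\ge\eta^*-4\Lambda\delta$.*

*(b) Run any $\pi^{\mathbf u}$ in a system with the same reward, noise and initial law, but with an arbitrary measurable drift $F^\circ$. Suppose that*

$$\varepsilon_m^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\|F^\circ(s_t,a_t)-F(s_t,a_t)\|^2$$

*is finite along this run. Then its return satisfies*

$$\eta^\circ[\pi^{\mathbf u}]\ge\Psi(\mathbf u)-3\Lambda\delta-\frac{\Lambda\varepsilon_m^2}{2\delta}.\tag{5}$$

*In particular, when $F^\circ=F$, Algorithm 1 has return at least $\eta^*-7\Lambda\delta$.*

### The area law

Let $\partial C$ be the set of edges with exactly one endpoint in $C$. The next two statements are proved in Supplementary Section 2.

**Theorem 2.** *Consider a $(k,\Gamma)$ port network or Kirchhoff network satisfying Assumption 1. Suppose $k\sum_C|\partial C|\le bn$ with $0<b\le1$. For every $\xi>0$, the system is $(\xi,B)$-dependent with $B=bn\log(1+8\Gamma/\xi)$. Consequently, Algorithm 1 with $\xi=\delta=\delta_0$, where*

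$$\delta_0=\sigma\sqrt{b\,\log\!\Big(e+\frac{8\Gamma}{\sigma\sqrt b}\Big)},$$

*has return at least $\eta^*-7\Lambda\delta_0$.*

**Corollary 1.** *Let $\mathcal G$ have maximum degree $\Delta$. There are partitions into regions of at most $K$ agents with $b=2k\Delta/K$ for trees, $b=O(k\Delta/\sqrt K)$ for planar graphs, and $b=2kD/\lfloor K^{1/D}\rfloor$ for $D$-dimensional grids. Once $K$ is large enough that $b\le1$, Theorem 2 gives the upper bounds in the table, uniformly in $n$.*

**Remark 2.** For port networks, the schedule lists values on the cut edges, and region $C$'s term in (3) depends only on the values on $\partial C$. Two adjacent regions can therefore raise $\Psi$ by adjusting their common boundary alone. With an exact model, this improves the bound (5) monotonically. On a tree with connected regions, max-sum message passing between the regions maximizes $\Psi$ exactly.

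### Incorporating model learning

Consider a Kirchhoff network with $f_i=\Theta_i\psi_i(s_i,a_i,z_i)$, where $\psi_i\in\mathbb R^q$ is measurable along the solution and $|\psi_i|\le1$. Everything is known except the true parameter $\Theta^\circ$. It lies in a known set $\mathcal T$ of parameters, each with $nd$ rows of norm at most one. Every $\Theta\in\mathcal T$ satisfies Assumption 1 and Definition 2 with the same $L$ and $\Gamma$. Agents measure their own fields after acting.

Let $\eta^*(\Theta)$ be the optimal return under $\Theta$, and fix an enumerated countable dense subset $\mathcal T'\subseteq\mathcal T$. For $J$ episodes, put

$$R=2+\sigma\sqrt{q\log(1+JT/q)+4\log(d/\delta^2)}.$$

**Algorithm 2** Model-based Regional Learning. For episodes $j=1,\dots,J$:

1. Each agent forms $A_{i,j}=I+\sum\psi_i\psi_i^\top$ from its own past data, together with the ridge estimate $\hat\theta_j$ of each of its rows.
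2. Let $\mathcal T_j$ consist of the $\Theta\in\mathcal T$ for which all but at most $\delta^2n$ rows $\theta$ satisfy $|A_{i,j}^{1/2}(\theta-\hat\theta_j)|<R$.
3. Choose the first $\Theta_j\in\mathcal T'\cap\mathcal T_j$ that maximizes $\eta^*(\Theta)$ over this set to within $\delta$. If the set is empty, choose the first element of $\mathcal T'$.
4. Compute $\pi_j$ by Algorithm 1 for $\Theta_j$, and execute it for one episode.

**Theorem 3.** *In this setting, take a partition as in Theorem 2 and let $\delta_0\le\delta\le1$. If $J\ge4dqR^2\delta^{-2}\log(1+JT/q)$, then*

$$\frac1J\sum_{j=1}^J\mathbb E\big[\eta^*(\Theta^\circ)-\eta^\circ[\pi_j]\big]\le17\Lambda\delta.$$

The proof is in Supplementary Section 3.

### Analysis of communication topologies

Call a policy *$K$-informed* if, given the entire past and all random seeds, each agent's action depends on at most $K$ current local states. These states may belong to any agents. Regional policies with regions of size at most $K$ are $K$-informed.

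**Theorem 4.** *Let $D,K\ge1$ be integers, let $\ell$ be the least power of two with $\ell^D\ge16K$, and let $m\in\{1,\dots,\ell\}$. Consider a $D$-dimensional grid whose side is a multiple of $\ell$. For every $T$ and $\sigma$, it carries a $(2D,\Gamma)$ Kirchhoff network satisfying Assumption 1, with*

$$d=1,\qquad L=0,\qquad\Gamma=6\sigma(4\ell^{D-1})^{m-1},$$

*in which every $K$-informed policy satisfies*

$$\eta^*-\eta[\pi]\ge\frac\sigma5\sqrt{\frac m\ell}.$$

The proof is in Supplementary Section 4.

**Remark 3.** The choice $m=1$ gives the lower bounds in the table, with $\Gamma=6\sigma$. For fixed $D$ and large $K$, Theorem 2 bounds the loss on these systems by $O(\sigma\sqrt{m\log\ell/\ell})$. The joint dependence on region size and conditioning is thus tight up to $O(\sqrt{\log K})$. On paths with $m\ge\log\ell$, it is tight up to a constant. The choice $m=\ell$ gives a constant loss, so some bound on the conditioning is necessary.

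## Supplementary Information

### 1. Proof of Theorem 1

Let $Q_t,V_t,G_t$ be the sums of the regional functions, with $G_T=0$. The set $\mathcal Z(u)$ is a product, squared norms add over regions, and the noises are independent. Hence (1), (2) and (4) hold with the subscript $C$ removed, and $e^{\beta T\Psi}=\mathbb E\,e^{\beta V_0(s_0)}$.

**Regularity.** Suppose $V_{t+1}$ is continuous and bounded above by a multiple of $1+\|s\|$. Soundness, Assumption 1 and compactness of the action space give

$$Q_t(\omega)\le {\rm const}\cdot(1+\|\tilde s\|+c)-\Lambda c^2/\delta\le{\rm const}\cdot(1+\|\tilde s\|).$$

Thus $V_t$ and $G_t$ have linear upper bounds. Fixing one prediction gives them quadratic lower bounds. After adding a quadratic, each is a finite supremum of affine functions, so each is continuous. Backward induction gives these properties for all $t$. The regional summands inherit them by fixing the other regions.

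The set of states at which a given prediction is strictly within the tolerance of (4) is open. Countably many such sets cover the regional state space. Selecting the first one that contains the state makes $\pi^{\mathbf u}$ measurable.

We use Talagrand's inequality [25]: a law $\nu$ and the standard Gaussian law $\gamma$ admit a coupling with $\mathbb E|g'-g|^2\le2\,{\rm KL}(\nu\|\gamma)$. The following dual form is standard [26].

**Lemma 1.** *Let $w$ be centered Gaussian with covariance $\Sigma\preceq\sigma^2I$. Let $h$ be continuous, with a linear upper bound and a quadratic lower bound. Then*

$$\mathbb E\sup_v\Big[h(w+v)-\frac{|v|^2}{2\sigma^2}\Big]\ge\log\mathbb E\,e^{h(w)}.$$

*Proof.* Write $w=\Sigma^{1/2}g$ with $g\sim\gamma$. Let $\nu$ have density proportional to $e^{h(\Sigma^{1/2}\cdot)}$ with respect to $\gamma$, and couple $g'\sim\nu$ with $g$ as above. Taking $v=\Sigma^{1/2}(g'-g)$ shows that the left side is at least $\mathbb E\,h(\Sigma^{1/2}g')-{\rm KL}(\nu\|\gamma)$. This equals the right side. ∎

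Since $\beta\Lambda\|v\|^2/(2\delta)=|v|^2/(2\sigma^2)$, the lemma gives, for every $x$ and $t$,

$$\mathbb E\sup_v\Big[V_t(x+w+v)-\frac\Lambda{2\delta}\|v\|^2\Big]\ge\frac1\beta\log\mathbb E\,e^{\beta V_t(x+w)}.\tag{6}$$

**Part (a).** The centralized value functions satisfy $V_T^*=0$ and

$$V_t^*(s)=\max_a\big[r(s,a)+\mathbb E\,V_{t+1}^*(F(s,a)+w)\big],\qquad T\eta^*=\mathbb E\,V_0^*(s_0).$$

Because $\Lambda_t=1+L\Lambda_{t+1}$, induction shows that $V_t^*$ is $\Lambda_t$-Lipschitz.

The function $V_t$ depends on the schedule only through $u_t,\dots,u_{T-1}$. Define

$$S_t(s)=\sum_{u_t,\dots,u_{T-1}}e^{\beta V_t(s)},\qquad S_T=1.$$

We claim that

$$\beta^{-1}\log S_t(s)\ge V_t^*(s)-3\Lambda\delta(T-t).\tag{7}$$

This holds at time $T$. Assume it at time $t+1$, and let $a$ be optimal at $(t,s)$. Coverage supplies $u$ and $\omega\in\mathcal Z(u)$ with state $s$, action $a$ and $c\le\delta$. Keep only the schedules with $u_t=u$, and use this $\omega$ in (2) for each of them. Then

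$$S_t(s)\ge e^{\beta(\tilde r-\Lambda c^2/\delta)}\,\mathbb E\,S_{t+1}(\tilde f+w).$$

The induction hypothesis and Jensen's inequality give

$$\beta^{-1}\log S_t(s)\ge\tilde r-\Lambda\delta+\mathbb E\,V_{t+1}^*(\tilde f+w)-3\Lambda\delta(T-t-1).$$

By soundness, replacing $\tilde r$ by $r(s,a)$ costs at most $\delta$, and replacing $\tilde f$ by $F(s,a)$ costs at most $\Lambda\delta$. Since $\Lambda\ge1$, this proves (7).

A further use of Jensen's inequality yields

$$\sum_{\mathbf u}e^{\beta T\Psi(\mathbf u)}=\mathbb E\,S_0(s_0)\ge e^{\beta T(\eta^*-3\Lambda\delta)}.$$

There are at most $e^{TB}$ schedules, so $\max\Psi\ge\eta^*-3\Lambda\delta-B/\beta$. Finally, $B/\beta=\sigma^2B\Lambda/(n\delta)\le\Lambda\delta$.

**Part (b).** Fix a schedule, a time $t$ and a real state $s$. Let $\omega$ be the prediction selected by the regions, and put

$$\zeta=\|\tilde s-s\|,\qquad\varepsilon=\|F^\circ(s,a)-F(s,a)\|.$$

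The selection rule, soundness and Assumption 1 give

$$Q_t(\omega)\ge G_t(s)+\lambda_t\zeta^2-\frac\delta2,\qquad r(s,a)\ge\tilde r-\zeta-c,\qquad\|F^\circ(s,a)-\tilde f\|\le\varepsilon+c+L\zeta.\tag{8}$$

Let $s^+=F^\circ(s,a)+w$ be the next real state, and suppose $t<T-1$. For every vector $v$ and every prediction in $\mathcal Z(u_{t+1})$ with state $\tilde s'$,

$$\|\tilde s'-s^+\|\le\|\tilde s'-\tilde f-w-v\|+\|v\|+\varepsilon+c+L\zeta.$$

Apply Cauchy–Schwarz with weights $1,1,1,1,LM_t$, whose sum is $M_{t+1}$. Using $\Lambda_{t+1}\le\Lambda$, we obtain

$$\lambda_{t+1}\|\tilde s'-s^+\|^2\le\frac\Lambda{2\delta}\Big(\|\tilde s'-\tilde f-w-v\|^2+\|v\|^2+\varepsilon^2+c^2\Big)+\frac{L\Lambda_{t+1}}{2\delta M_t}\zeta^2.$$

Insert this in (4), take the supremum over predictions and over $v$, and apply (6). This gives

$$\mathbb E\,G_{t+1}(s^+)\ge\frac1\beta\log\mathbb E\,e^{\beta V_{t+1}(\tilde f+w)}-\frac\Lambda{2\delta}(\varepsilon^2+c^2)-\frac{L\Lambda_{t+1}}{2\delta M_t}\zeta^2.\tag{9}$$

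For $t=T-1$, (9) holds because $G_T=V_T=0$.

Now combine (1), (8) and (9), using $\Lambda_t-L\Lambda_{t+1}=1$:

$$r(s,a)+\mathbb E\,G_{t+1}(s^+)\ge G_t(s)-\frac\delta2+\Big(\frac{\zeta^2}{2\delta M_t}-\zeta\Big)+\Big(\frac{\Lambda c^2}{2\delta}-c\Big)-\frac{\Lambda\varepsilon^2}{2\delta}.$$

The first bracket is at least $-\delta M_t/2\ge-2\Lambda\delta$, and the second is at least $-\delta/(2\Lambda)$. Therefore

$$r(s,a)+\mathbb E\,G_{t+1}(s^+)\ge G_t(s)-3\Lambda\delta-\frac{\Lambda\varepsilon^2}{2\delta}.\tag{10}$$

Since $\varepsilon_m<\infty$, all states have finite second moments, so every term is integrable. Summing (10) along the run gives

$$\eta^\circ[\pi^{\mathbf u}]\ge\frac1T\,\mathbb E\,G_0(s_0)-3\Lambda\delta-\frac{\Lambda\varepsilon_m^2}{2\delta}.$$

It remains to bound the initial term. As $M_0=4$, for every $v$ we have

$$\lambda_0\|\tilde s-s_0\|^2\le\frac\Lambda{2\delta}\big(\|\tilde s-s_0-v\|^2+\|v\|^2\big).$$

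Thus (6) with $x=\bar s$ gives $\mathbb E\,G_0(s_0)\ge T\Psi(\mathbf u)$, which proves (5). ∎

### 2. Proofs of Theorem 2 and Corollary 1

**Port networks.** The cut edges carry at most $bn/2$ scalar variables. Put $\rho=\xi/(2\Gamma)$, and cover $[-1,1]$ to accuracy $\rho$ with at most $1+1/\rho$ points. A message $u=(u_e)$ assigns one such point to each cut variable. Then $\log|\mathcal U|\le B$.

Region $C$ may choose any admissible tuples whose ports agree on its internal edges. It predicts $\tilde f_C=(f_i)_{i\in C}$ and $\tilde r_C=n^{-1}\sum_{i\in C}r_i$, with

$$c_C^2=\frac{2\Gamma^2}n\sum_{i\in C}\ \sum_{e\in\partial C,\ e\ni i}|p_{i,e}-u_e|^2.$$

Soundness follows from Definition 1(ii) and the inequality $|p_{i,e}-p_{j,e}|^2\le2|p_{i,e}-u_e|^2+2|p_{j,e}-u_e|^2$. For coverage, take the tuples from Definition 1(i) and round their cut variables. This gives $c^2\le2\Gamma^2b\rho^2\le\xi^2$.

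**Kirchhoff networks.** We need a version of the familiar rank bound for inverses of sparse matrices [27].

**Lemma 2.** *If $W$ is realized with $k$ ports, then $\operatorname{rank}W_{C^c,C}\le k|\partial C|$ for every set of agents $C$.*

*Proof.* Consider the vector space of solutions $(y,z,p)$ with $y_{C^c}=0$. Its image under $(y,z,p)\mapsto z_{C^c}$ is the range of $W_{C^c,C}$.

Suppose such a solution has $p_e=0$ on $\partial C$. Set to zero all fields outside $C$ and all ports on edges outside $C$. The equations inside $C$ are unchanged, and those outside hold by homogeneity. The result is a solution with the same $y$, and hence with the same $z$. So $z_{C^c}$ was already zero. The map to $z_{C^c}$ therefore factors through $(p_e)_{e\in\partial C}$. ∎

Write $W=W_0+W_1$, where $W_0$ is the block-diagonal part for $\mathcal P$. Then $\|W_1\|_{\rm op}\le2$. Let $P_C$ be the orthogonal projection onto the row space of $W_{C^c,C}$, and let $P=\bigoplus_CP_C$. We have $W_1=W_1P$, and Lemma 2 gives $\operatorname{rank}P\le bn$.

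Put $\rho=\xi/(4\Gamma)$. Let $\mathcal U$ be a $\rho$-net of the $\|\cdot\|$-unit ball in the range of $P$. By the volume bound, it can be chosen with $|\mathcal U|\le(1+2/\rho)^{bn}=e^B$.

Region $C$ may choose any $\tilde s_C$, $a_C$ and $z_C\in\prod_{i\in C}Z_i$. It evaluates its local maps to obtain $y_C=(\varphi_i)_{i\in C}$, $\tilde f_C=(f_i)_{i\in C}$ and $\tilde r_C=n^{-1}\sum_{i\in C}r_i$, and sets

$$c_C^2=2\Gamma^2\Big(\|z_C-W_{C,C}\,y_C-(W_1u)_C\|^2+4\|P_Cy_C-u_C\|^2\Big).$$

For any combination of regional choices,

$$z-Wy=(z-W_0y-W_1u)-W_1(Py-u).$$

Hence $\Gamma\|z-Wy\|\le c$, and Definition 2(ii) gives soundness. For coverage, take $z=z(s,a)$ and choose $u$ with $\|Py-u\|\le\rho$. Then $z-W_0y-W_1u=W_1(Py-u)$, so $c^2\le16\Gamma^2\rho^2=\xi^2$.

**Choice of tolerance.** In both cases take $\xi=\delta_0$. Since $\delta_0\ge\sigma\sqrt b$,

$$\frac{\sigma^2B}n\le\sigma^2b\log\Big(1+\frac{8\Gamma}{\sigma\sqrt b}\Big)\le\delta_0^2.$$

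Theorem 1 now applies with any $\delta\ge\delta_0$, which proves Theorem 2. ∎

**Partitions.** In a rooted tree, repeatedly delete a lowest vertex whose remaining subtree has more than $K$ vertices, and set aside the subtrees below it. This deletes at most $n/K$ vertices and leaves components of size at most $K$. In a planar graph, deleting $O(n/\sqrt K)$ vertices suffices to leave components of size at most $K$ [28].

In both cases, use the components as regions and make each deleted vertex a region of its own. Every cut edge meets a deleted vertex, so $\sum_C|\partial C|$ is at most $2\Delta$ times their number. On a grid, boxes of side at most $\lfloor K^{1/D}\rfloor$ can be chosen to cut at most $Dn/\lfloor K^{1/D}\rfloor$ edges. This proves Corollary 1. ∎

### 3. Proof of Theorem 3

Put $\alpha=\delta^2/d$. We use the following bound [22, Theorem 2]. For ridge regression with unit regularization, predictable features, conditionally $\sigma$-sub-Gaussian noise and $|\theta|\le1$, with probability at least $1-\alpha'$ and simultaneously at all times,

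$$|A^{1/2}(\hat\theta-\theta)|\le1+\sigma\sqrt{\log\det A+2\log(1/\alpha')}.$$

Here $\log\det A_{i,j}\le q\log(1+JT/q)$ for all $j\le J+1$. Taking $\alpha'=\alpha^2$ shows that each true row fails the test in Algorithm 2 with probability at most $\alpha^2$. The algorithm tolerates $\delta^2n=\alpha nd$ failures. Markov's inequality therefore gives $\Pr(\Theta^\circ\notin\mathcal T_j)\le\alpha$.

**Optimism.** The Bellman recursion and the $\Lambda$-Lipschitz property of optimal values give

$$|\eta^*(\Theta)-\eta^*(\Theta')|\le\Lambda\sup_{s,a}\|F^\Theta(s,a)-F^{\Theta'}(s,a)\|\le2\Lambda\sqrt d.$$

The first inequality also shows that $\eta^*$ is continuous in $\Theta$. The set $\mathcal T_j$ is relatively open, so $\eta^*(\Theta_j)\ge\eta^*(\Theta^\circ)-\delta$ whenever $\Theta^\circ\in\mathcal T_j$. Consequently,

$$\mathbb E[\eta^*(\Theta^\circ)-\eta^*(\Theta_j)]\le\delta+2\Lambda\sqrt d\,\alpha\le3\Lambda\delta.$$

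Condition on the earlier episodes, and apply Theorem 1 with model $\Theta_j$ and true drift $F^{\Theta^\circ}$. Writing $\varepsilon_j^2$ for the resulting mean squared error, we obtain

$$\mathbb E\big[\eta^*(\Theta^\circ)-\eta^\circ[\pi_j]\big]\le10\Lambda\delta+\frac\Lambda{2\delta}\,\mathbb E\,\varepsilon_j^2.\tag{11}$$

**Prediction error.** Every row has squared prediction error at most $4$. The event $\Theta^\circ\notin\mathcal T_j$ therefore contributes at most $4d\alpha=4\delta^2$ to $\mathbb E\,\varepsilon_j^2$. On its complement, at most $2\delta^2n$ rows fail the test for $\Theta_j$ or $\Theta^\circ$, and these contribute at most $8\delta^2$.

For agent $i$, put $X_{i,j}=\sum_t\psi_i^\top A_{i,j}^{-1}\psi_i$, where the sum is over episode $j$. By Cauchy–Schwarz, each remaining row has squared error at most $4R^2\min\{1,X_{i,j}\}$ at each step. Moreover,

$$\min\{1,X_{i,j}\}\le2\log(1+X_{i,j})\le2\log\frac{\det A_{i,j+1}}{\det A_{i,j}}.$$

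Summing over episodes and using the bound on $J$ gives

$$\frac1J\sum_j\mathbb E\,\varepsilon_j^2\le12\delta^2+\frac{8dqR^2\log(1+JT/q)}J\le14\delta^2.$$

Substitution in (11) completes the proof. ∎

### 4. Proof of Theorem 4

Divide the grid into cubes of side $\ell$, with no coupling between cubes. Label the agents of a cube by $(v,h)$, where $v\in[\ell]^{D-1}$ and $h\in[\ell]$ is the vertical coordinate. Let $H$ be an $\ell\times\ell$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=\ell I$. Put

$$H'=H^{\otimes(D-1)},\qquad N=4\ell^{D-1},\qquad\mu=m\ell^{D-1}.$$

**The network.** Define $W$ by

$$z_{v,h}=\frac1{\sqrt{\ell\mu}}\sum_{v'}\sum_{h'\le m}H'_{v,v'}\,y_{v',h'}.$$

This is the tensor product of an orthogonal matrix and a rank-one matrix of norm one, so $\|W\|_{\rm op}=1$.

To realize $W$, recall from Remark 1 that two ports per edge deliver the sum along a grid line to every vertex of that line. One vertical sum delivers $Y(v)=\sum_{h'\le m}y_{v,h'}$ to every $(v,h)$. Then perform two sums for each horizontal axis $j$ in turn. First sum $H_{h,v_j}Y(v)$ along axis $j$. Next keep the result only where $h=v_j$, and sum vertically. This replaces $Y$ by its Hadamard transform in coordinate $j$. After all axes, a final scaling gives $z$. Vertical edges use $2D$ ports and horizontal edges use two. Unused ports are set to zero.

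**Sources.** Actions lie in $\{-1,1\}$. Set $y_{v,h}=\tfrac12\sqrt\ell\,N^{1-h}a_{v,h}$ for $h\le m$, and $y_{v,h}=0$ otherwise. Then $\|y\|\le1$, and

$$z_{v,h}=\frac1{2\sqrt\mu}\sum_{h'\le m}N^{1-h'}x_{v,h'},\qquad x_{v,h'}=\sum_{v'}H'_{v,v'}a_{v',h'}.$$

Each digit $x_{v,h'}$ is an integer of absolute value at most $N/4$. For any vector $x$ of $m$ such digits, define

$$g_h\Big(\frac1{2\sqrt\mu}\sum_{h'\le m}N^{1-h'}x_{h'}\Big)=\frac1{\sqrt\mu}\sum_{h'\le m}H_{h,h'}x_{h'}.$$

To see that $g_h$ is well defined, let $e\ne0$ be the difference of two digit vectors, with first nonzero entry $e_j$. Since $|e_{h'}|\le N/2$ and $N\ge4$,

$$\Big|\sum_{h'}N^{1-h'}e_{h'}\Big|\ge N^{1-j}\Big(|e_j|-\frac23\Big)\ge\frac{N^{1-j}|e_j|}3,$$

$$\sum_{h'}|e_{h'}|\le|e_j|+\frac{(m-j)N}2\le N^{m-j}|e_j|.$$

Thus $g_h$ is well defined and $6N^{m-1}$-Lipschitz. Extend it to $\mathbb R$ with the same constant.

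**Dynamics and rewards.** Take $F=0$, $\bar s=0$ and noise variance $\sigma^2$, so the states are independent across agents and times. Let $\tau$ clip its argument to $[-\sigma,\sigma]$, and set $r_{v,h}=\tau(s_{v,h})\,g_h(z_{v,h})$. The sources do not depend on $z$, so Definition 2 holds with $Z_i=\mathbb R$ and $\Gamma=6\sigma N^{m-1}$.

Call the $\mu$ agents of a cube with $h\le m$ *active*. At the true field, for $i=(v,h)$,

$$g_h(z_i)=\frac1{\sqrt\mu}\sum_{j\ \rm active}(H^{\otimes D})_{i,j}\,a_j.$$

By orthogonality of the columns, these numbers have mean square one in each cube. Hence $r$ is $1$-Lipschitz in $s$, and Assumption 1 holds. The reward per agent in a cube equals

$$\frac1{\ell^D\sqrt\mu}\sum_{j\ \rm active}a_jX_j,\qquad X_j=\sum_i(H^{\otimes D})_{i,j}\,\tau(s_i).\tag{12}$$

**Comparison of policies.** The variables $\tau(s_i)$ are independent and symmetric, with variance

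$$\varsigma^2=\big(1-\sqrt{2/(\pi e)}\big)\sigma^2\ge\sigma^2/2.$$

Their fourth moment is at most $\sigma^2\varsigma^2\le3\varsigma^4$. Hence $\mathbb EX_j^2=\ell^D\varsigma^2$ and $\mathbb EX_j^4\le3\ell^{2D}\varsigma^4$. The centralized policy $a_j=\operatorname{sign}X_j$ obtains, by Hölder's inequality,

$$\mathbb E[a_jX_j]=\mathbb E|X_j|\ge\frac{(\mathbb EX_j^2)^{3/2}}{(\mathbb EX_j^4)^{1/2}}\ge\frac{\ell^{D/2}\varsigma}{\sqrt3}.$$

For a $K$-informed policy, condition on the past and the random seeds. The terms of $X_j$ that agent $j$ does not observe are centered and independent of $a_j$. Cauchy–Schwarz applied to the remaining terms gives

$$\mathbb E[a_jX_j]\le\sqrt K\,\varsigma\le\ell^{D/2}\varsigma/4.$$

By (12), the loss at every step is at least

$$\frac{\sqrt\mu}{\ell^{D/2}}\Big(\frac1{\sqrt3}-\frac14\Big)\frac\sigma{\sqrt2}\ge\frac\sigma5\sqrt{\frac m\ell}.\qquad∎$$
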